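# On beating enumeration in polynomial memory: scatter search with directional rounding for 0–1 programs with polynomially many constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Todosijević, Hanafi and Glover (2022) proposed convergent versions of Scatter Search with directional rounding for 0–1 mixed integer programs. They gave no bound on the running time and observed that their procedure needs a large memory. We ask whether a search with little memory can be guaranteed to reach an optimal solution substantially sooner than complete enumeration. Consider programs with $n$ binary variables, polynomially many linear constraints and arbitrary rational coefficients, in which the continuous variables are slack variables or number at most $n^{1/2-\varepsilon}$ for a fixed $\varepsilon>0$. We give a randomized algorithm that uses polynomial memory and finds an optimal solution, with probability at least $1-2^{-n}$, in time $2^{n-n^{1/2-o(1)}}$ times a polynomial in the input length. To our knowledge, this is the first superpolynomial improvement over enumeration in polynomial memory for this class. The algorithm combines two reference solutions at a time by directional rounding. The result is asymptotic and the constants are large.

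**Keywords:** Metaheuristics; Convergence; Scatter search; Directional rounding; Exact algorithms; Polynomial space

## 1. Introduction

Zero–one programs model a large part of combinatorial optimization. We consider them in the form

$$\text{minimize } cx \quad \text{s.t.}\quad A_ix\le b_i\ \ (i=1,\dots,m),\qquad x\in\{0,1\}^n. \tag{1}$$

The data are integers, after clearing denominators, and $L$ denotes their encoding length. The mixed programs of [19], whose continuous variables are slack variables, take this form when the slacks are eliminated. Complete enumeration solves (1) in time $2^n\,\mathrm{poly}(L)$ and polynomial memory.

Scatter Search [7,9] generates diverse trial solutions, keeps a few of them as reference solutions, and combines these to obtain new ones. Glover [8] introduced directional rounding to turn linear combinations into 0–1 vectors. Todosijević, Hanafi and Glover [19] built convergent algorithms on this operation, but left their speed open and noted their heavy use of memory. Finite convergence is also a property of enumeration. The question behind their work is therefore whether combining a few solutions can be provably faster than enumeration while keeping the memory small.

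Known algorithms that beat enumeration fall into three groups.

The first group uses exponential memory. Impagliazzo, Lovett, Paturi and Schneider [12] save an exponential factor when $m=O(n)$. Williams [20] and Chan [3] obtain large savings for polynomially many constraints.

The second group uses polynomial memory but needs few constraints. Bansal, Garg, Nederlof and Vyas [1] solve (1) in time $2^{0.86n}(n\log(nM))^{O(m)}\,\mathrm{poly}(L)$, where $M$ bounds the coefficients. This gives no saving once $m$ reaches the order of $n$. They assume access to a random oracle, an assumption removed for subset sum and knapsack in [4]. The algorithm of Rohwedder and Węgrzycki [17] is designed for few constraints with small coefficients.

The third group treats special constraints. For clauses, polynomial memory and time $2^{n-n/O(\log m)}$ suffice [2,18]. A recent preprint [21] announces subexponential algorithms for formulas of bounded width. We use neither that work nor any hardness hypothesis.

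We know of no published algorithm in polynomial memory that saves a superpolynomial factor for, say, $n^2$ arbitrary inequalities. The main contributions of this paper are:

- We give a randomized algorithm that solves (1) in polynomial memory and time
$$2^{\,n-\sqrt n\,/\,2^{O(\log^{2/3}(m+n))}}\,\mathrm{poly}(L)$$
(Theorem 4.2). This is $2^{n-n^{1/2-o(1)}}\mathrm{poly}(L)$ for every polynomial $m$, and more generally when $\log m=o(\log^{3/2}n)$. The bound extends to a limited number of general continuous variables (Corollary 4.3).
- We partition the cube into boxes in such a way that a small fraction of them, recognizable in subexponential time, contains the unique solution of a system with substantial probability (Theorems 3.3 and 3.7).
- We show that directional rounding of two solutions from one box repays the cost of recognizing that box.

Several ingredients have antecedents. Splitting lists by the rank of a row value is used in [12]. Obtaining $2^K$ objects from $K$ interchangeable pairs is the idea of Joux's multicollisions [13], and the reuse of partial solutions underlies dissection [6]. Random restrictions go back to the work on switching lemmas [11], and the constraints that block a change of an isolated solution are central in [15]. We also reweight rows as Clarkson [5] does, and use an information inequality familiar from parallel repetition [16]. The algorithm is not one of those in [19], and the proofs do not depend on that paper.

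The paper is organized as follows. Section 2 introduces boxes and the combination method. Section 3 analyzes the refinement of boxes. Section 4 states the algorithm, proves its running time and gives an illustration. Section 5 concludes.

## 2. Combining solutions with directional rounding

In this section we describe the sets from which reference solutions are taken, and the way in which they are combined.

### 2.1. Basic notations

Logarithms are to base 2. We divide the variables into blocks $1,\dots,k$ of $B$ variables each, and a block $0$ that holds the remaining variables. We write $x^j$ and $A_i^j$ for the parts of $x$ and $A_i$ in block $j$. For a set $U$ of blocks, let
$$A_i(x,U)=\sum_{j\in U}A_i^jx^j .$$
We fix a power of two $Q\ge2$ and an integer $H$ with $Q^{H+1}\le2^B$. The values of all parameters are chosen in Section 3.

The directional rounding [8] from a base point $x^*\in[0,1]^n$ to a focal point $y$ is the vector $\delta(x^*,y)$ with components
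$$\delta(x^*,y)_\nu=\begin{cases}1&\text{if } y_\nu>x^*_\nu,\\ 0&\text{if } y_\nu<x^*_\nu,\\ x^*_\nu&\text{if } y_\nu=x^*_\nu\in\{0,1\}.\end{cases}$$
The remaining case will not occur.

We use the standard bounds $\Pr[X\le\mu/2]\le\exp(-\mu/8)$ and $\Pr[X\ge2\mu]\le\exp(-\mu/3)$ for a binomial variable $X$ with mean $\mu$. We also use Hoeffding's bound $\Pr[\mathrm{Bin}(r,1/2)\le r/4]\le\exp(-r/8)$.

### 2.2. Definition and properties of boxes

A sequence $I$ of at most $H$ row indices defines, for each block $j\ge1$, a partition of $\{0,1\}^B$ into *cells*. The empty sequence gives a single cell. To append row $i$, sort each cell by the value $A_i^jv$, breaking ties lexicographically, and cut it into $Q$ consecutive parts of equal size. Let $C_j(v,I)$ be the cell containing $v$. Its size is a multiple of $Q$.

A cell can be stored through the first and last element of each successive cut. Ranks can be computed by a double loop over $\{0,1\}^B$. Hence finding a cell takes time $2^{2B}\mathrm{poly}(L)$ and polynomial memory.

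Given a set $T\subseteq\{1,\dots,k\}$ of *hidden* blocks, the *box* of $x$ is
$$\mathrm{Box}(x,T,I)=\prod_{j\notin T}\{x^j\}\times\prod_{j\in T}C_j(x^j,I).$$
A box is *dead* if some row is violated by all of its points, and *alive* otherwise. Probabilities in a box refer to a uniformly chosen point, whose blocks are independent.

**Lemma 2.1.** *Let $U\subseteq T$, and let $E$ be the set of points $y$ of a box with $A_i(y,U)\ge\theta$. Append row $i$ to $I$. The resulting sub-boxes that meet both $E$ and its complement have total probability at most $k/Q$.*

**Proof.** We may assume $U\neq\emptyset$. Index the sub-boxes by their parts in the blocks of $U$, that is, by equally likely vectors $\gamma\in\{1,\dots,Q\}^U$. If a sub-box with index $\gamma$ meets $E$, then those with index $\gamma+\lambda(1,\dots,1)$, $\lambda\ge1$, lie inside $E$. So each maximal diagonal of the grid contains at most one index of the stated kind. Every such diagonal starts at a vector with a component equal to 1, so there are at most $|U|Q^{|U|-1}$ of them. □

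For a box, a row $i$ and $U\subseteq T$, define the *tail* at a point $x$ of the box by
$$\tau_i(x,U)=\Pr_y[A_i(y,U)\ge A_i(x,U)].$$
By independence, for disjoint $U$ and $U'$,
$$\tau_i(x,U\cup U')\ge\tau_i(x,U)\,\tau_i(x,U'). \tag{2}$$
Tails can be approximated by a standard rounding of distributions (compare [10]).

**Lemma 2.2.** *Given a box, a row $i$ and $U\subseteq T$, one can compute deterministically a nonincreasing step function $F_{i,U}$ such that, for all $\theta$,*
$$\Pr_y[A_i(y,U)\ge\theta]\ \le\ F_{i,U}(\theta)\ \le\ \Pr_y[A_i(y,U)\ge\theta]+2k/Q .$$
*The time is $2^{2B}\mathrm{poly}(L,Q)$ and the memory is $\mathrm{poly}(L,Q)$.*

**Proof.** To round a list of equally likely values, cut it into $Q$ consecutive equal parts and replace each part by its maximum. This raises each tail probability by an amount between $0$ and $1/Q$. Adding an independent variable preserves such a bound.

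Round the list of values of each block in $U$. Then add the blocks one at a time, rounding the $Q^2$ sums after each addition. There are at most $2k$ roundings. Let $F_{i,U}$ be the tail function of the final list. □

### 2.3. The combination method

Pair the elements of each cell in lexicographic order: the first with the second, the third with the fourth, and so on. Let $K\le|T|$, and let $J$ consist of the first $K$ blocks of $T$. Obtain $x'$ from $x$ by replacing $x^j$ with its partner for every $j\in J$. The points $x$ and $x'$ are the two reference solutions.

Let $d(j)$ agree with $x'-x$ on block $j$ and vanish elsewhere. With the base point $x^*=(x+x')/2$, define
$$\mathrm{Comb}(x)=\Big\{\delta\Big(x^*,\ x^*+\tfrac12\sum_{j\in J}\lambda_j\,d(j)\Big):\ \lambda\in\{-1,1\}^J\Big\}.$$

**Lemma 2.3.** *The sets $\mathrm{Comb}(x)$, for $x$ in a box, partition that box into sets of size $2^K$. Given $x$ and $x'$, the set $\mathrm{Comb}(x)$ can be listed in time $2^K\mathrm{poly}(n)$ and polynomial memory.*

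**Proof.** Components on which $x$ and $x'$ agree are unchanged by the rounding. On a block $j\in J$, the rounding gives $x^j$ if $\lambda_j=-1$ and its partner if $\lambda_j=1$. Thus $\mathrm{Comb}(x)$ is a product of $K$ pairs. The pairs partition each cell. □

**Example 2.4.** Take two hidden blocks of two variables, $Q=2$, and one cut by the row $x_1+3x_2+2x_3+7x_4\le6$. In both blocks the cells are $\{00,10\}$ and $\{01,11\}$. For $x=(1,0,0,1)$ we obtain $x'=(0,0,1,1)$ and $x^*=(\frac12,0,\frac12,1)$. The four combinations have row values $7,8,9,10$. Their box is dead, so none of them needs to be generated.

## 3. Fundamental analysis of box refinement

We now refine the box of a trial solution. The solution will be called promising if the history of its box is statistically unusual, for instance if the box survived many occasions on which it could have died. Few solutions are promising.

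The main task is to show that a unique feasible solution $z$ is promising. Any change of one block of $z$ violates some row, and such rows create occasions for the box to die. A row can escape notice, however, if the hidden blocks of $z$ contribute unusually much to it. We first make this unlikely for each fixed row, and then for all rows at once.

### 3.1. Parameters and refinement operations

By repeating rows, we assume that $m\ge n$ and that $m$ exceeds a sufficiently large absolute constant. Put
$$s=\lceil(\log m)^{1/3}\rceil,\qquad t=\lfloor2^{-178s^2}\sqrt n\rfloor .$$
In this section we assume $t\ge s^2$. The other parameters are
$$r=s^2,\quad p=2^{-r},\quad R=7s,\quad \Gamma=2^{5s},\quad \rho=2^{-6s},\quad q=\rho^2,$$
$$h_g=2^{25sg}\,t\ \ (0\le g\le R),\quad H=2h_R,\quad Q=2^{2s^3},\quad B=3s^3H,\quad k=2^{4s^2}B .$$
Since $s$ is large, $B\le2^{176s^2}t$, and hence $kB\le n$. Moreover,
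$$Q^{H+1}\le2^B,\qquad m\le2^{s^3}\le m^2,\qquad k/Q\le2^{-s^3},\qquad pk=2^{3s^2}B,\qquad H<m .$$
In particular, $Q$ is polynomial in $m$.

The following notions refer to the current box of a point $x$.

- A point $y$ of the box is *extreme* for $(i,U)$ if $F_{i,U}(A_i(y,U))\le2\rho$. By Lemma 2.2, this holds whenever $\tau_i(y,U)\le\rho$. The extreme points form a set of the type considered in Lemma 2.1, of probability at most $2\rho$.
- For $j\in T$, a value $v\in C_j(x^j,I)$ is *suspect* if some row $i$, called a witness, satisfies
$$F_{i,T\setminus\{j\}}\big(b_i+1-A_i(x,\{0,\dots,k\}\setminus T)-A_i^jv\big)\ge q .$$
The left side estimates from above the probability that row $i$ is violated when block $j$ equals $v$. Let $D_j$ be the set of suspect values.
- A block $j\in T$ is *crowded* if $D_j$ contains at least a fraction $q$ of its cell.

A *seed* $\xi$ consists of the following independent random data.

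- Each block $j\ge1$ has a label $\ell_j$. It equals $l$ with probability $2^{-l}$ for $l=1,\dots,r$, and equals $r+1$ with probability $p$.
- For each of $H$ possible steps, there is a uniform subset of $\{1,\dots,k\}$ and a uniform integer in $[0,2^{6s^3})$.

Blocks with label $r+1$ are *deep*, and $\Delta$ denotes the set of deep blocks. The seed is *regular* if $pk/2\le|\Delta|\le2pk$.

Each row has a counter $e_i\le r$, initially zero, and a weight $\Gamma^{e_i}$. Let $W$ be the total weight. There are three operations.

**Probe.** Remove the first crowded block $j$ from $T$. If $x^j$ was suspect, append its first witness to $I$. Otherwise append row 1.

**Test.** Let $U$ be the intersection of $T$ with the random subset of the current step. Assign $\Gamma^{e_i}$ residues modulo $W$ to each row $i$, and select a row $i$ by the residue of the random integer. Append $i$ to $I$. The test is a *hit* if the new box contains a point that was extreme for $(i,U)$ in the old box.

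**Reveal($l$).** Let $U=\{j\in T:\ell_j=l\}$. Increase $e_i$ by one for every row $i$ such that $x$ is extreme for $(i,U)$. Then remove $U$ from $T$.

Since $W\le2^{6s^3}$, a test selects row $i$ with probability at least $\Gamma^{e_i}/(2W)$. A *step* is a probe if some block is crowded, and a test otherwise.

A *plan* $(I_0,u,I_1)$ consists of two row sequences and a *schedule* $u=(u_1,\dots,u_l)$ of nonnegative integers, where $1\le l\le r$ and $|I_0|+\sum_\lambda u_\lambda+|I_1|\le H$. There are at most $2m^h$ row sequences of length at most $h$. There are at most $2(H+1)^r\le2m^t$ schedules. Hence there are at most $8m^{2H+t}\le2^B$ plans.

**Algorithm 1** Refining the box of a trial solution

> **Function** Refine$(x,\xi,(I_0,u,I_1))$
> 1. Set $T=\{1,\dots,k\}$, $I=I_0$, and $e_i=0$ for all $i$.
> 2. For $\lambda=1,\dots,l$: perform $u_\lambda$ steps and, if $\lambda<l$, perform Reveal($\lambda$).
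> 3. Record the present sets $D_j$, and append $I_1$ to $I$.
> 4. For $j\in T$, set $\beta_j=|D_j\cap C_j(x^j,I)|\,/\,|C_j(x^j,I)|$.
> 5. Return $\mathrm{Box}(x,T,I)$.

The point $x$ is *promising* for a seed and a plan if the seed is regular and one of the following conditions holds.

**(P1)** The sequence $I_1$ is empty and the final box is alive. For some $g\in\{1,\dots,R\}$, we have $|I_0|\le2h_{g-1}$, exactly $h_g$ steps were made, and these include at least $h_g/2$ probes or at least $h_g/(8\Gamma)$ hits.

**(P2)** No block is crowded at the end of line 2, and $\sum_{j\in T\cap\Delta}\beta_j\ge4qpk$.

**Lemma 3.1.** *Fix a seed and a plan. All points of a box reached by Algorithm 1 have the same history up to that moment. In particular, either all points of a final box are promising or none is. The algorithm takes time $2^{2B}\mathrm{poly}(L)$ and polynomial memory.*

**Proof.** Each operation depends on $x$ only through the preceding history and the box that the operation produces. The first claims follow by induction.

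There are polynomially many operations. Each needs polynomially many cells and functions $F_{i,U}$, followed by passes over $\{0,1\}^B$. Hits and dead boxes are detected by maximizing or minimizing a row block by block. Each set $D_j$ is stored through the functions that define it. □

### 3.2. Few solutions are promising

**Lemma 3.2.** *Let $x$ be uniform in the current box. A probe produces a dead box with probability at least $q^2/2$. A test is a hit with probability at most $3\rho$.*

**Proof.** In a probe, $x^j$ is suspect with probability at least $q$. Given such a value, its witness is violated with probability at least $q-2k/Q$. By Lemma 2.1, the witness is violated on the whole new box with probability at least $q-3k/Q\ge q/2$.

For a test, Lemma 2.1 bounds the probability of a hit by $2\rho+k/Q\le3\rho$. □

**Theorem 3.3.** *For every seed and a uniform $x\in\{0,1\}^n$, the expected number of plans for which $x$ is promising is at most $2^{1-t}$.*

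**Proof.** We may assume that the seed is regular. By Lemma 3.1, given the history, $x$ is uniform in its current box. By Lemma 3.2, the quantities
$$\mathbf 1[\text{box alive}]\,(1-q^2/2)^{-\#\text{probes}}\qquad\text{and}\qquad 2^{\#\text{hits}}(1+3\rho)^{-\#\text{steps}}$$
are nonnegative supermartingales with initial value at most 1. So a plan with $h_g$ steps satisfies (P1) with probability at most
$$\exp(-q^2h_g/4)+\exp(3\rho h_g)\,2^{-h_g/(8\Gamma)}\ \le\ 2\exp(-q^2h_g/4)\ =\ 2\exp(-2^sh_{g-1}/4).$$
At most $4m^{2h_{g-1}+t}\le4\exp(3s^3h_{g-1})$ plans are eligible for a given $g$. Since $h_{g-1}\ge t$ and $s$ is large, the sum over all $g$ and all these plans is at most $2^{-t}$.

For (P2), condition on a box reached at the end of line 2 in which no block is crowded. The variables $\beta_j$ are then independent, lie in $[0,1]$, and have mean less than $q$. Thus $\mathbb E\,2^{\beta_j}\le1+q$, and (P2) has probability at most
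$$\exp(2qpk)\,2^{-4qpk}\le2^{-qpk}\le2^{-2B}.$$
Summing over at most $2^B$ plans gives at most $2^{-B}\le2^{-t}$. □

### 3.3. A unique feasible solution is promising

Assume that the system has exactly one 0–1 solution $z$. For the analysis only, we define a run of the operations on $z$ whose schedule is chosen with knowledge of $z$.

Call a state *settled* if no block is crowded and
$$\sum_i\frac{\Gamma^{e_i}}{W}\,\Pr_U[z\text{ is extreme for }(i,U)]\le\frac1\Gamma, \tag{3}$$
where $U$ is a uniform subset of $T$.

The *guided run* of generation $g\in\{1,\dots,R\}$ starts as in line 1 of Algorithm 1, from a sequence $I_0$ of length at most $2h_{g-1}$. For $l=1,\dots,r$, it performs steps until the state is settled and then performs Reveal($l$). If it needs another step after $h_g$ steps have been made in total, it *overflows* and stops. In either case, its output is its last sequence $I$, which has length at most $2h_g$.

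Up to any settled state or overflow, the guided run coincides with Algorithm 1 for some schedule. Its boxes contain $z$, so they are alive. Just before Reveal($l$), the history shows only that the hidden blocks have labels at least $l$. The set that is revealed is therefore a uniform subset of $T$.

**Lemma 3.4.** *The probability that the seed is regular, the guided run overflows, and $z$ is promising for no plan is at most $\exp(-h_g/(32\Gamma))$.*

**Proof.** In this event (P1) fails. So there are at least $h_g/2$ tests and fewer than $h_g/(8\Gamma)$ hits.

A test is made only when (3) fails, and it is a hit whenever $z$ is extreme for the selected pair $(i,U)$. Given the past, each test is therefore a hit with probability at least $1/(2\Gamma)$. Compare the first $h_g/2$ tests with a binomial variable of mean $h_g/(4\Gamma)$. □

We say that a guided run *misses* row $i$ at a deep block $j$ if it does not overflow, does not probe $j$, and has
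$$\tau_i(z,T\setminus\{j\})\le q$$
in each of its $r$ settled states.

**Lemma 3.5.** *Fix $g$, $I_0$, a row $i$ and a block $j$. Conditional on $j$ being deep, the guided run misses $i$ at $j$ with probability at most $2^{-s^2/6}$.*

**Proof.** We show that a miss tends to make $e_i$ large, whereas (3) tends to keep it small.

Condition on $j$ being deep. Consider a settled state with $j\in T$ and $\tau_i(z,T\setminus\{j\})\le q=\rho^2$. The next revealed set $U$ is a uniform subset of $T\setminus\{j\}$. By (2), either $U$ or its complement in $T\setminus\{j\}$ has tail at most $\rho$. By symmetry, $U$ has this property with probability at least $1/2$, and then $e_i$ increases. Hence the probability of a miss with final value $e_i\le r/4$ is at most
$$\Pr[\mathrm{Bin}(r,1/2)\le r/4]\le\exp(-r/8).$$

Now drop the conditioning. By (3), a reveal multiplies $W$ in expectation by at most $1+(\Gamma-1)/\Gamma\le2$. Counting $W$ as zero after an overflow, its expected final value is at most $2^rm$. By Markov's inequality, the probability of finishing without overflow and with $e_i>r/4$ is at most $2^rm\Gamma^{-r/4}$. Conditioning on $j$ being deep multiplies this bound by at most $1/p$, which gives
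$$2^{2s^2+s^3-5s^3/4}\le2^{-s^2}.$$
Finally, $\exp(-s^2/8)+2^{-s^2}\le2^{-s^2/6}$ for large $s$. □

The next lemma says that a short output hardly depends on whether a typical block is deep. We write $d_{TV}$ for total variation distance.

**Lemma 3.6.** *Let $\chi_1,\dots,\chi_k$ be independent 0–1 variables with mean $p$. Let $Y$ be a random variable with at most $2^B$ values. Then*
$$\frac1k\sum_{j=1}^kd_{TV}\big(\mathrm{law}(Y\mid\chi_j=1),\ \mathrm{law}(Y)\big)\le\sqrt{B/(pk)} .$$

**Proof.** Denote the $j$th distance by $d_j$, and mutual information in natural units by $\mathcal I$. Independence gives
$$\sum_j\mathcal I(Y;\chi_j)\le\mathcal I(Y;\chi_1,\dots,\chi_k)\le B\ln2 .$$
Each term is at least $p$ times the relative entropy of $\mathrm{law}(Y\mid\chi_j=1)$ from $\mathrm{law}(Y)$. By Pinsker's inequality, it is thus at least $2pd_j^2$. Apply the Cauchy–Schwarz inequality. □

**Theorem 3.7.** *If $z$ is the only 0–1 solution, then with probability at least $2^{-2s^2}$ over the seed, $z$ is promising for some plan.*

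**Proof.** Suppose that the probability is smaller. We construct a second solution.

Take independent seeds $\xi_1,\dots,\xi_R$. Let $I^{(0)}$ be empty, and let $I^{(g)}$ be the output of the guided run of generation $g$ with seed $\xi_g$ and initial sequence $I^{(g-1)}$. Each sequence extends the preceding one, and $|I^{(R)}|\le H$. We use three laws:

- $\mathbb P$ is the law of this experiment.
- $\mathbb P_{j,g}$ is its law conditional on $j$ being deep in $\xi_g$.
- $\mathbb P_j$ is its law conditional on $j$ being deep in all the seeds.

Their expectations are denoted by $\mathbb E$, $\mathbb E_{j,g}$ and $\mathbb E_j$.

Let $\Delta_g$ be the deep set of $\xi_g$. For $j\in\Delta_g$, define a loss $f_g(j)\in[0,1]$. It equals 1 if generation $g$ overflows or probes $j$. Otherwise, it is the fraction of values in $C_j(z^j,I^{(R)})$ that are suspect in at least one settled state of generation $g$. The loss is determined by $j$, $\xi_g$ and the sequences $I^{(1)},\dots,I^{(R)}$.

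*Step 1: the loss is small under $\mathbb P_{j,g}$.* Call generation $g$ exceptional if $\xi_g$ is not regular, or the run overflows, or $z$ is promising for $\xi_g$ and some plan. By our supposition and Lemma 3.4, this has probability at most
$$2\exp(-pk/8)+\exp(-h_g/(32\Gamma))+2^{-2s^2}\le2^{1-2s^2}.$$

Suppose that generation $g$ is not exceptional, and take one of its settled states. Consider the plan that starts from $I^{(g-1)}$, reaches this state, and appends the rest of $I^{(R)}$. Condition (P2) fails for this plan, so the corresponding fractions $\beta_j$ sum to less than $4qpk$ over the hidden deep blocks.

There are $r$ settled states and at most $H$ probed blocks. Thus $\sum_{j\in\Delta_g}f_g(j)\le H+4rqpk$. Consequently,
$$\frac1k\sum_j\mathbb E_{j,g}f_g(j)=\frac1{pk}\,\mathbb E\sum_{j\in\Delta_g}f_g(j)\ \le\ \frac{2^{1-2s^2}}p+\frac H{pk}+4rq\ \le\ 2^{-11s}. \tag{4}$$

*Step 2: the loss is small under $\mathbb P_j$.* For a generation $g'$ and an initial sequence $I$, let $d_{g',j}(I)$ be the total variation distance between the laws of its output with and without the condition that $j$ is deep. The output has at most $2m^H\le2^B$ values. So Lemma 3.6 gives, for every $I$,
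$$\frac1k\sum_jd_{g',j}(I)\le2^{-3s^2/2}.$$

Couple $\mathbb P_j$ and $\mathbb P_{j,g}$ one generation at a time, as long as their sequences agree. In generation $g$, use the same seed for both. In each other generation, couple the outputs optimally. The probability that the coupling fails is at most
$$\sum_{g'\ne g}\mathbb E_{j,g}\,d_{g',j}(I^{(g'-1)})\ \le\ \frac1p\sum_{g'}\mathbb E\,d_{g',j}(I^{(g'-1)}),$$
because $\mathbb P_{j,g}\le\mathbb P/p$. Averaged over $j$, this is at most $R\,2^{-s^2/2}\le2^{-11s}$.

When the coupling succeeds, the two losses $f_g(j)$ are equal. Together with (4), this shows that some block $j$ satisfies
$$\mathbb E_j\sum_{g=1}^Rf_g(j)\le2R\,2^{-11s}<\frac14 . \tag{5}$$

*Step 3: a second solution.* Fix this block $j$. Run the experiment under $\mathbb P_j$, and then choose $v$ uniformly in $C_j(z^j,I^{(R)})$. Each of the following events fails with probability at most $1/4$.

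(a) No generation overflows or probes $j$, and $v$ is suspect in no settled state. This follows from (5).

(b) We have $v\ne z^j$. Indeed, the cell has at least $Q$ elements.

(c) No row is missed at $j$ by all $R$ generations. The seeds remain independent under $\mathbb P_j$, so Lemma 3.5 bounds the probability of failure by $m\,2^{-Rs^2/6}\le2^{-s^3/6}$.

Fix an outcome in which all three events hold. Let $w$ be obtained from $z$ by replacing $z^j$ with $v$. Suppose that $w$ violates a row $i$.

By (a) and (c), some settled state has $j\in T$ and $\tau_i(z,T\setminus\{j\})>q$. The cell of block $j$ in that state contains $v$, since $I^{(R)}$ extends the sequence of the state. Every point $y$ of the box with
$$y^j=v\qquad\text{and}\qquad A_i(y,T\setminus\{j\})\ge A_i(z,T\setminus\{j\})$$
satisfies $A_iy\ge A_iw\ge b_i+1$. Hence, given $y^j=v$, row $i$ is violated with probability greater than $q$. By Lemma 2.2, $v$ is suspect, contrary to (a).

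Thus $w$ is feasible. By (b) it differs from $z$, which is the required contradiction. □

## 4. Scatter Search with polynomial memory

We now assemble the algorithm. Random trial solutions supply diversification. Algorithm 1 decides which of them become reference solutions, and directional rounding supplies the combinations.

### 4.1. The algorithm

For a regular seed, every final box has at least $pk/2-H\ge4B$ hidden blocks. We use the combination method with $K=4B$.

**Algorithm 2** Scatter Search with polynomial memory

> **Function** SS$(A,b)$
> 1. If $t<s^2$, enumerate $\{0,1\}^n$ and return the result.
> 2. Repeat $M=2^{\,n-4B+2s^2+2}$ times:
>    - Draw a seed $\xi$ and an independent uniform $x\in\{0,1\}^n$.
>    - For every plan, call Refine$(x,\xi,\text{plan})$. If $x$ is promising, compute $x'$ in the final box and list $\mathrm{Comb}(x)$. Return any feasible point found.
>    - Stop with failure as soon as more than $16\cdot2^{1-t}M$ combination sets have been requested in total.
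> 3. Return failure.

### 4.2. Convergence proof

**Theorem 4.1.** *With the parameters of Section 3.1, Algorithm 2 uses polynomial memory and time $2^{n-t}\mathrm{poly}(L)$. It returns only feasible points. If the system has exactly one 0–1 solution, the algorithm returns it with probability at least $1/2$.*

**Proof.** If $t<s^2$, then $2^t\le m$, and enumeration meets the bound. Assume $t\ge s^2$.

By Lemma 3.1, the calls to Algorithm 1 take total time
$$M\,2^B\,2^{2B}\,\mathrm{poly}(L)=2^{\,n-B+2s^2+2}\,\mathrm{poly}(L).$$
By Lemma 2.3, the combinations take time
$$2^{5-t}M\,2^{4B}\,\mathrm{poly}(L)=2^{\,n-t+2s^2+7}\,\mathrm{poly}(L).$$
Since $B\ge t$ and $2^{2s^2}\le m$, the time bound follows. The memory holds only a seed, a plan, the data of one refinement, two reference solutions and some counters.

Let $z$ be the unique solution. Consider all $M$ trials, ignoring early stopping. Suppose that $z$ is promising for the seed of a trial and some plan. By Lemmas 2.3 and 3.1, each of the $2^{4B}$ points $x\in\mathrm{Comb}(z)$ is promising for that plan and satisfies $\mathrm{Comb}(x)=\mathrm{Comb}(z)$.

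By Theorem 3.7, a trial therefore generates $z$ with probability at least $2^{-2s^2}2^{4B-n}=4/M$. All trials fail with probability at most $\exp(-4)$. By Theorem 3.3 and Markov's inequality, the limit on combination sets is exceeded with probability at most $1/16$. These two probabilities sum to less than $1/2$. □

**Theorem 4.2.** *There are an absolute constant $C$ and a randomized algorithm with the following properties. On every program (1), it uses memory $\mathrm{poly}(L)$ and time*
$$2^{\,n-\sqrt n\,/\,2^{C\log^{2/3}(m+n)}}\,\mathrm{poly}(L).$$
*It never returns an infeasible point. If (1) is feasible, it returns an optimal solution with probability at least $1-2^{-n}$.*

**Proof.** Binary search on the objective reduces (1) to $O(L)$ feasibility problems, each with one additional row.

For each of them we use the isolation lemma [14]. It states that if the components of $\omega$ are independent and uniform in $\{1,\dots,N\}$, with $N\ge2n$, then a given nonempty set of 0–1 vectors has a unique minimizer of $\omega x$ with probability at least $1/2$.

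Let $N$ be the least power of two with $N\ge2n$, and draw $\omega$. For each $\theta=0,\dots,nN$, apply Algorithm 2 with the further row $\omega x\le\theta$. If the problem is feasible and the minimizer is unique, one of these systems has exactly one solution. A feasible point is thus found with probability at least $1/4$.

Repeating this $O(L)$ times for each feasibility problem makes the total error probability at most $2^{-n}$. After the repetition of rows in Section 3.1, every system has $O(m+n)$ rows. Hence $s^2=O(\log^{2/3}(m+n))$, and Theorem 4.1 gives the bound. □

**Corollary 4.3.** *Consider a program with $n$ binary variables, $d$ nonnegative continuous variables and $m$ linear inequalities, whose optimal value is finite. Theorem 4.2 holds for it with $m$ replaced by $m+d$ and the time multiplied by $(m+d)^d$. In particular, the time is $2^{n-n^{1/2-o(1)}}\mathrm{poly}(L)$ if $m$ is polynomial in $n$ and $d\le n^{1/2-\varepsilon}$ for a fixed $\varepsilon>0$.*

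**Proof.** For an optimal binary part, the remaining linear program has an optimal vertex. This vertex is determined by $d$ tight constraints, among the $m+d$, whose continuous parts are linearly independent.

Try every such set of constraints. Solve the corresponding equations for the continuous variables, and substitute the result into the objective and all $m+d$ constraints. Each choice gives a program (1) of polynomial encoding length. All of its solutions extend to feasible mixed solutions, and for one choice an optimum extends to a mixed optimum. Return the best solution found. □

### 4.3. Illustration

The origin of the square root is already visible for a single equation.

**Example 4.4.** Consider $\alpha x=\alpha_0$, and assume that the subset sums within each block are distinct. In place of the parameters of Section 3, take $n=3B^2$ and $k=K=3B$. Let $Q$ be the least power of two with $Q\ge2k$. Hide all blocks and append the row $\alpha$ exactly $h=\lfloor B/\log Q\rfloor-1$ times.

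Keep a box if $\alpha_0$ lies between the minimum and the maximum of $\alpha x$ on it. Along a diagonal of sub-boxes these ranges are disjoint. So each cut keeps at most a fraction $k/Q\le1/2$, and at most a fraction $2^{-h}$ of the cube remains.

Up to polynomial factors, a trial costs $2^{2B}$ to find its box and $2^{3B-h}$ on average for combinations. It generates a given solution with probability $2^{3B-n}$. The expected time is therefore $2^{n-h}\mathrm{poly}(L)$, with $h=\Theta(\sqrt n/\log n)$.

Each block needs about $h$ variables to retain a pair after $h$ cuts, and about $h$ blocks must be combined to repay the search for these pairs. For one equation, the method of [1] is much faster. The purpose of Section 3 is to retain nearly this saving when there are many rows and no single row excludes a noticeable part of the cube.

## 5. Conclusions

We have shown that a randomized Scatter Search with two reference solutions and polynomial memory improves on enumeration by a factor $2^{n^{1/2-o(1)}}$ for 0–1 programs with polynomially many constraints. No assumption is made on the sparsity, signs or sizes of the coefficients. Combination is what produces the saving, since one expensive examination of a box serves exponentially many directional roundings.

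The guarantee is probabilistic, and the algorithm gives no certificate of optimality. The constants were chosen to simplify the proof, and they rule out direct practical use.

Three questions remain open. Can the algorithm be made deterministic? Can polynomial memory achieve time $2^{n-n^{1-o(1)}}$, as exponential memory does [3,20]? Can the restriction on the number of general continuous variables be relaxed?
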